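# Universality of the hidden structures determined by linear compartment models with one input, one output and one leak

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parameters of an unidentifiable model that agree with given data form its parameter variety. Komatsu and Yaguchi proposed to compute this variety and to study the system through its geometry. We ask which geometries can occur. We consider strongly connected linear compartment models whose rates are independent unknowns and whose only input, output and leak are in the same compartment.

We prove that this class is universal. For every polynomial map $P$ with rational coefficients, there is such a model whose parameter varieties, on a dense Zariski open set of rates, are open subsets of the fibres of $P\times\mathrm{id}$. Compact non-negative fibres of $P$ are reproduced exactly. Consequently, a closed manifold is the set of feasible non-negative rates, all of them positive, for an open set of true rates of some model if and only if it is stably parallelizable. For special data, every compact polyhedron occurs. Moreover, counting the complex solutions for general data is #P-hard, and it is undecidable whether algebraic constraints on the rates can make a model globally identifiable while retaining its general behaviours.

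*Keywords:* unidentifiable model, compartment model, parameter variety, universality, undecidability.

## 1. Introduction

This study concerns the shape of the set of all parameters with which a state-space model reproduces observed data. Komatsu and Yaguchi [13] named this set the parameter variety and extracted it using Gröbner bases. In their viral dynamics example, the variety of one subject differed structurally from those of the others. They suggested that such geometry could be used to analyse the system.

As an illustration, take three compartments with the flows $1\to2\to3\to1$ and $3\to2$. Let $a_{ij}$ be the rate from $j$ to $i$. Compartment 1 receives the input, is observed, and leaks at the rate $a_{01}$. The transfer function is
$$\left(s+a_{01}+a_{21}-\frac{a_{21}a_{32}a_{13}}{s^2+(a_{32}+a_{13}+a_{23})s+a_{32}a_{13}}\right)^{-1}.$$
For positive rates, the data determine $a_{01}$, $a_{21}$, $a_{32}a_{13}$ and $a_{32}+a_{13}+a_{23}$. The parameter variety is a hyperbola, and its non-negative part is an arc. The modeller has two options:

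- follow the arc and thereby visit all the feasible rates;
- impose a constraint, such as fixing $a_{32}$, that selects one point of the hyperbola.

One may hope that compartment models always have a comparably simple structure. Their identifiability has been studied since Bellman and Åström [3], and the known answers for particular graphs are indeed simple. There is a combinatorial criterion for bidirected trees [4]. For catenary, mammillary and cycle models with $N$ compartments and the standard placement of the input, output and leak, the number of solutions is $1$ or $(N-1)!$ [5, 9]. The scaling symmetries are understood [17, 18], although Baaijens and Draisma [1, Remark 3.3] observed that Lie point symmetries do not explain all unidentifiability. See [16] for a survey and open questions.

We show that these models are as complicated as arbitrary polynomial maps. The models in all the following results are strongly connected, and their only input, output and leak are in one compartment.

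1. Every polynomial map over $\mathbb Q$ is simulated by a model, in the sense of Definition 2.3 (Theorem 3.1).
2. Every non-empty complex affine algebraic set has a dense open subset that is a parameter variety. Every finite group is the Galois group of the rates over the identifiable functions (Corollary 4.1).
3. The compact non-negative parameter varieties are, up to homeomorphism, exactly the non-empty compact polyhedra. The closed manifolds that occur inside the positive orthant for an open set of true rates are exactly the stably parallelizable ones (Theorem 4.2).
4. Computing the identifiability degree is #P-hard (Corollary 4.3). The existence of a globally identifiable restriction is undecidable over $\mathbb Q$, $\mathbb R$ and $\mathbb C$ (Theorem 4.4).

**Remark 1.1.** The idea of a universality theorem is due to Mnëv [19]; see also [10, 23]. The closest results known to us are Shitov's theorem on non-negative factorizations [21] and the hardness results for minimal positive realization [12] and for numerical identifiability of causal models [8]. There, the constructions can use specially chosen numerical data. Here, even the varieties for general data are prescribed, so the map must be encoded by the graph alone. No rate can be set to a constant, no two rates can be set equal, and all information must pass through one scalar transfer function.

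Section 2 gives the definitions. Section 3 describes the construction and states the main theorem, and Section 4 derives its consequences. The construction is justified in Section 5.

## 2. Definitions

**Definition 2.1.** A *one-port model* is given by a strongly connected directed graph on $\{1,\dots,N\}$ without loops. Its parameter vector $a$ consists of a rate $a_{ij}$ for each edge $j\to i$ and a leak rate $a_{01}$. Its equations are
$$\dot x=A(a)x+e_1u,\qquad y=x_1 .$$
The off-diagonal entry $A(a)_{ij}$ is $a_{ij}$ if $j\to i$ is an edge and zero otherwise. The diagonal is such that the first column sums to $-a_{01}$ and the other columns sum to zero.

For a square matrix $A$, let $A'$ be obtained by deleting the first row and column. By Cramer's rule, every trajectory satisfies
$$\det\!\big(\tfrac{d}{dt}I-A(a)\big)\,y=\det\!\big(\tfrac{d}{dt}I-A(a)'\big)\,u. \tag{2.1}$$
This is the input-output equation of the model [17]. The *coefficient map* $c$ sends $a$ to the coefficients of (2.1).

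**Definition 2.2.** The *parameter variety* through $a$ is the complex algebraic set $V(a)=\{\tilde a\mid c(\tilde a)=c(a)\}$. Its set of real non-negative points is denoted by $V_+(a)$.

We use the following standard facts [22, Chapter 6]. A triple $(A,B,C)$ is *minimal* if it is controllable and observable. With one input and one output, this means that the reduced denominator of $C(sI-A)^{-1}B$ has degree equal to the size of $A$. If $(A,B,C)$ is minimal, every triple of the same size with the same transfer function has the form $(TAT^{-1},TB,CT^{-1})$.

**Remark 2.1.** Suppose that data are generated by $a$ and determine the coefficients of (2.1) uniquely, as assumed in [13]. Then every parameter fitting the data lies in $V(a)$. If the model is minimal at $a$, every point of $V(a)$ has the same input-output trajectories as $a$. In this case, $V(a)$ is exactly the parameter variety of the data in the sense of [13].

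Inequalities between vectors or matrices are entrywise. "General" means outside a proper Zariski closed set.

**Definition 2.3.** Let $\Phi$ and $\Psi$ be polynomial maps on non-empty Zariski open sets $U\subset\mathbb C^n$ and $\tilde U\subset\mathbb C^{n+k}$. We say that $\Psi$ *simulates* $\Phi$ if there are a Zariski open set $\Omega\subset\tilde U$ and an isomorphism $(X,\Gamma)$ of $\Omega$ onto a Zariski open subset of $U\times\mathbb C^k$, all defined over $\mathbb Q$, with the following properties.

- **(S1)** $X(\Omega)=U$.
- **(S2)** For $a\in\Omega$, the whole fibre of $\Psi$ through $a$ is
$$\{\tilde a\in\Omega\mid \Phi(X(\tilde a))=\Phi(X(a)),\ \Gamma(\tilde a)=\Gamma(a)\}.$$
- **(S3)** If $a\in\Omega$ and $a\ge0$, then $X(a)\ge0$.
- **(S4)** Let $K\subset U\cap\mathbb R^n_{\ge0}$ be a compact set on which $\Phi$ is constant. There is $\gamma\in\mathbb R^k$ such that each $(\xi,\gamma)$ with $\xi\in K$ is the image of a point $a\ge0$ of $\Omega$, and $a>0$ whenever $\xi>0$.

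Thus, in the coordinates $(X,\Gamma)$, the map $\Psi$ reveals $\Phi(X)$ and $\Gamma$, and nothing else.

## 3. Proposed construction

**Algorithm 3.1** (Construction of a model from a polynomial map).

- Input: a polynomial map $P$ on $\mathbb C^n$ with rational coefficients.
- Step 1: Rewrite $P$ using only certain monomials of degree at most three.
- Step 2: Express these by path sums in an acyclic network.
- Step 3: Express the path sums by a product of triangular matrices.
- Step 4: Place the factors between layers of compartments, and connect the layers to compartment 1.
- Output: a one-port model.

**Theorem 3.1.** *For every polynomial map $P$ on $\mathbb C^n$ with rational coefficients, the coefficient map of the one-port model returned by Algorithm 3.1 simulates $P$. The model is minimal at every point of $\Omega$. For maps of bounded degree with integer coefficients written in unary, the algorithm runs in polynomial time.*

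This section only describes the steps. The theorem is proved in Section 5.

### 3.1 Step 1: Reduction to admissible monomials

We clear denominators and discard constant terms and zero components. This does not change the fibres.

**(a)** Suppose that a component contains a monomial $xm$, where the variable $x$ divides $m$. Introduce variables $w_1,w_2$, adjoin the components $w_1-x$ and $w_2-m$, and replace $xm$ by
$$w_1m+w_2x-w_1w_2=xm-(w_1-x)(w_2-m). \tag{3.1}$$
This device is borrowed from the degree reduction of Bass, Connell and Wright [2]. Call the degree of a monomial minus its number of distinct variables its excess. The operation trades a monomial of excess $e$ for two of excess $e-1$ and some square-free ones. We repeat it until all the monomials are square-free, and rename the variables $\xi_1,\dots,\xi_n$.

**(b)** We arrange variables in a table. Each cell contains at most one variable, and further variables may be attached to a row or to a column. A monomial is *admissible* if it has one of the forms $z$, $pz$, $zq$, $pzq$, where $z$ is in a cell, $p$ is attached to its row, and $q$ is attached to its column.

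Use the columns $0,1,\dots,n,*$, and attach $\xi_j$ to column $j$. For $m=\xi_{j_1}\cdots\xi_{j_d}$ with $j_1<\dots<j_d$, put $m_k=\xi_{j_{k+1}}\cdots\xi_{j_d}$. Thus $m_0=m$ and $m_d=1$. Let $\mathcal M$ consist of the monomials $m_k$, $0\le k<d$, for all the monomials $m$ of the map.

Treat each $m\in\mathcal M$ in order of increasing degree. Create a new row with variables $z_0,\dots,z_{d-1},z_d,z_*$ in the columns $j_1,\dots,j_d,0,*$, respectively. Attach new variables $p_0,\dots,p_{d-1}$ to this row and $q_m$ to column $*$. Adjoin the components
$$\zeta_0=z_0,\qquad \zeta_k=z_k-\xi_{j_k}z_{k-1}\ \ (1\le k\le d),\qquad z_*, \tag{3.2}$$
$$z_*(p_k-q_{m_k})\ \ (1\le k<d),\qquad \sum_{k=0}^{d-1}\zeta_kp_k-z_d,\qquad z_*(q_m-p_0). \tag{3.3}$$
Finally, replace each component $\sum\lambda_mm$ obtained in (a) by $z_*\sum\lambda_mq_m$, using the $z_*$ of any one row. Only admissible monomials now occur.

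**(c)** Write each component as $\Phi^+-\Phi^-$, where $\Phi^\pm$ are sums of admissible monomials, with repetitions allowed. Replace it by the pair $\Phi^++z$, $\Phi^-+z$, where $z$ is a new variable in a cell of a new row.

### 3.2 Steps 2 and 3: Networks and matrix products

A *network* is an acyclic directed graph with edge weights. We write $[\mathsf U\to\mathsf V]$ for the sum, over the paths from $\mathsf U$ to $\mathsf V$, of the products of the weights.

**Step 2(a).** For the moment, we allow *fixed* edges, which have weight 1.

Create a vertex $\mathsf C_j$ for each column and a vertex $\mathsf R_i$ for each row. A variable $z$ in cell $(i,j)$ gives an edge $\mathsf C_j\to\mathsf R_i$ of weight $z$.

For each $q$ attached to column $j$, create an *inlet* vertex with an edge of weight $q$ to $\mathsf C_j$. Give each column one more inlet, joined to it by a fixed edge. Similarly, for each $p$ attached to row $i$, create an *outlet* with an edge of weight $p$ from $\mathsf R_i$, and give each row one more outlet with a fixed edge. Every admissible monomial is now $[\mathsf I\to\mathsf O]$ for some inlet $\mathsf I$ and outlet $\mathsf O$.

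Create vertices $\mathsf S$ and $\mathsf T$, and a vertex $\mathsf Y_l$ for each component $\Phi_l$. Add fixed edges from $\mathsf S$ to all the inlets and all the $\mathsf Y_l$, and from all the outlets to $\mathsf T$.

Let $\tau$ be an occurrence of a monomial $m=[\mathsf I\to\mathsf O]$ in $\Phi_l$. For each such $\tau$, create vertices $\mathsf S_\tau,\mathsf I_\tau,\mathsf O_\tau$, fixed edges $\mathsf S_\tau\to\mathsf I$, $\mathsf S_\tau\to\mathsf I_\tau$, $\mathsf O_\tau\to\mathsf T$, and four edges with new variable weights:
$$\mathsf I_\tau\xrightarrow{w_1}\mathsf O,\qquad \mathsf I_\tau\xrightarrow{w_2}\mathsf O_\tau,\qquad \mathsf I\xrightarrow{w_3}\mathsf O_\tau,\qquad \mathsf Y_l\xrightarrow{w_4}\mathsf O_\tau .$$
The new map consists of all the $[\mathsf Y_l\to\mathsf T]$ and, for each $\tau$,
$$\begin{aligned}[\mathsf S_\tau\to\mathsf O]&=m+w_1,& [\mathsf I_\tau\to\mathsf T]&=w_1+w_2,\\ [\mathsf S_\tau\to\mathsf O_\tau]&=w_2+w_3,& [\mathsf S\to\mathsf O_\tau]&=w_3+w_4.\end{aligned} \tag{3.4}$$

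**Step 2(b).** Give each fixed edge a new variable weight, and adjoin this weight as a component. Each fixed edge is the only path between its endpoints, so all the components are still path sums.

**Step 3.** Number the vertices $1,\dots,v$ so that every edge goes to a larger number. Let $\Pi_{ij}=[j\to i]$, with $\Pi_{ii}=1$. The current map is $(\Pi_{ij})_{(i,j)\in R}$ for a set $R$ of positions below the diagonal. We have $\Pi=(I+W_v)\cdots(I+W_2)$, where $W_p$ contains in row $p$ the weights of the edges ending at $p$ and is zero elsewhere. Put
$$F_1=\begin{pmatrix}D_1&0\\D_2&S\end{pmatrix},\qquad F_p=\begin{pmatrix}I&0\\0&I+W_p\end{pmatrix}\ \ (2\le p\le v),\qquad F_{v+1}=\begin{pmatrix}I&0\\E&I\end{pmatrix}.$$
Here, $D_1$ and $D_2$ are diagonal, $S$ is lower triangular, and $E$ is supported on the positions below the diagonal that are not in $R$. All their permitted entries are new variables. With $L=v+1$, we obtain
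$$G:=F_L\cdots F_1=\begin{pmatrix}D_1&0\\ED_1+\Pi D_2&\Pi S\end{pmatrix}. \tag{3.5}$$
The *factorization map* is $F=(F_1,\dots,F_L)\mapsto G$, on the set $U$ where $F_1$ is invertible.

Only the following properties are used later. We have $L\ge2$, and the factors are lower triangular of the same size $b$. The diagonals of $F_2,\dots,F_L$ consist of ones. Every other entry of a factor is zero or an independent variable.

### 3.3 Step 4: The compartment model

The *core* has $\nu=(L+1)b$ compartments, arranged in layers $0,\dots,L$ of size $b$. It has all the edges within each layer and all the edges from layer $p$ to layer $p-1$. From layer $p-1$ to layer $p$, it has an edge for each entry of $F_p$ that is not identically zero, including the diagonal entries.

The $2b$ compartments of layers $0$ and $L$ are the *entrances*, indexed by $i=1,\dots,2b$. The first compartment of layer 1 is the *exit* $o$.

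Add the distinguished compartment 1 and an edge $o\to1$. For each entrance $i$, put $\ell_i=(i+5)\nu$ and add a *comb* of $2\ell_i$ new compartments. It consists of a spine
$$1\to\mathsf u_{i1}\to\mathsf u_{i2}\to\dots\to\mathsf u_{i\ell_i}\to\text{entrance }i$$
and the teeth $\mathsf u_{ik}\to\mathsf v_{ik}\to1$ for $1\le k\le\ell_i$. The resulting graph is strongly connected and defines the model.

The long spines allow one output to separate the responses of all the entrances. The teeth prevent the compartments of a spine from being interchanged.

## 4. Application to the analysis of parameter varieties

### 4.1 Geometry of the varieties

**Corollary 4.1.**

1. *Every non-empty algebraic set $Y\subset\mathbb C^n$ has a dense Zariski open subset isomorphic to $V(a)$, for some one-port model and some complex $a$.*
2. *For every finite group, there is a one-port model for which $\mathbb C(a)/\mathbb C(c(a))$ is a Galois extension with that group.*

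*Proof.* (1) Regard the coefficients of the equations of $Y$ as further variables, and also as further components. Then $Y$ is a fibre of a polynomial map $P$ over $\mathbb Q$. Choose on each irreducible component of $Y$ a point $\xi$ lying on no other component. By (S1), for general $\gamma$ all the points $(\xi,\gamma)$ lie in the image of $\Omega$. Now apply (S2).

(2) Let the group permute the variables faithfully, and let $P$ list generators of the ring of invariants. In characteristic zero, a rational function that is constant on the general fibres of a map is a rational function of that map. Hence (S2) gives $\mathbb C(c(a))=\mathbb C(P(X),\Gamma)$, whereas $\mathbb C(a)=\mathbb C(X,\Gamma)$. ∎

**Example 4.1.** For $P=\xi_1^4+\xi_2^4$, the general parameter variety of the model is a curve of genus three. It has no rational parametrization, and it is not an orbit of an algebraic group.

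A *closed manifold* is a non-empty compact smooth manifold of pure dimension without boundary. It is *stably parallelizable* if its tangent bundle becomes trivial after adding a trivial bundle.

**Theorem 4.2.**

1. *A non-empty compact space is homeomorphic to $V_+(a)$, for some one-port model and some $a\ge0$, if and only if it is homeomorphic to a finite simplicial complex.*
2. *A closed manifold $Y$ is stably parallelizable if and only if there are a one-port model and a non-empty open set $O$ of positive rate vectors such that, for all $a\in O$, the set $V_+(a)$ is a submanifold of the open positive orthant diffeomorphic to $Y$.*

*Proof.* Suppose that $K=\{\xi\ge0\mid P(\xi)=v\}$ is non-empty and compact. Take $\gamma$ from (S4) and a point $a$ over $K\times\{\gamma\}$. By (S2)–(S4), the map $X$ is a homeomorphism of $V_+(a)$ onto $K$.

(1) Compact semialgebraic sets can be triangulated. Conversely, a simplicial complex $\mathcal K$ on $n$ vertices is the set
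$$\Big\{\xi\ge0\ \Big|\ \sum_i\xi_i=1,\ \sum_{J\notin\mathcal K}\prod_{i\in J}\xi_i=0\Big\},$$
to which the preceding observation applies.

(2) Suppose that the model and $O$ exist. By generic smoothness, there is $a\in O$ such that $c(a)$ is a smooth point of the Zariski closure of the image of $c$, and $c$ is a submersion to this closure at every point of $V(a)$. Local coordinates at $c(a)$, chosen among the components of $c$, then trivialize the normal bundle of $V_+(a)$. Hence $Y$ is stably parallelizable.

Conversely, let $Y$ be stably parallelizable of dimension $d$. Embed it with codimension $e\ge d+3$ in the interior of the simplex $\Sigma=\{\xi\ge0,\ \sum\xi_i\le1\}\subset\mathbb R^n$. Its normal bundle is stably trivial of rank greater than $d$, and is therefore trivial. Let $\mathcal N\cong Y\times D^e$ be a closed tubular neighbourhood.

The projection $\partial\mathcal N\to S^{e-1}$ extends to $\mathbb R^n\setminus\operatorname{int}\mathcal N$. Indeed, by excision, the obstructions lie in the groups
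$$H^{j+1}(\mathbb R^n,\mathcal N;\pi_j(S^{e-1}))\cong\tilde H^j(Y;\pi_j(S^{e-1})),$$
which vanish because $d<e-1$. After smoothing, we obtain a map $\mathbb R^n\to\mathbb R^e$ with regular value $0$ and zero set exactly $Y$.

Approximate this map closely in $C^1(2\Sigma)$ by a polynomial map $P_0$ over $\mathbb Q$, and put
$$P(\xi,w)=\Big(P_0(\xi),\ w+\sum_i\xi_i\Big).$$
For $v$ near $v_0=(0,1)$, the non-negative fibre $K_v$ of $P$ lies in the open orthant and is diffeomorphic to $Y$. Moreover, $K_v$ lies in any prescribed neighbourhood of $K_{v_0}$ when $v$ is close enough to $v_0$.

By (S4), some $K_{v_0}\times\{\gamma_0\}$ lies in the image of the positive points of $\Omega$. This image is open, so it contains $K_v\times\{\gamma\}$ for all $(v,\gamma)$ near $(v_0,\gamma_0)$. By (S2) and (S3), we may take for $O$ a small neighbourhood of a point over $K_{v_0}\times\{\gamma_0\}$. ∎

Thus, every closed orientable surface occurs in a way that survives small changes of the true rates, whereas the real projective plane does not. Components of different topology can also coexist. Exploring the component of one fitted parameter therefore need not reveal the shapes of the others.

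### 4.2 Counting and selecting the feasible parameters

If the general $V(a)$ is finite, its cardinality is the *identifiability degree*. Meshkat and Shiu [16, Question 5.3] ask for which classes of models this number can be readily predicted.

**Corollary 4.3.** *Computing the identifiability degree from the graph is #P-hard for one-port models whose general parameter variety is finite.*

*Proof.* Counting the perfect matchings of a 3-regular bipartite graph is #P-complete [6]. Given such a graph, let $P(\xi,\lambda)=(f,\lambda)$, where $f_i=\prod_{j\sim i}(\xi_j-\lambda_{ij})$. When the $\lambda_{ij}$ are distinct, the solutions of $f=0$ correspond to the perfect matchings and are non-degenerate. Hence $P$ is generically finite, and its degree is at least the number of matchings. The Bézout bound on $(\mathbb P^1)^n$ is the permanent of the biadjacency matrix, which gives the reverse inequality.

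A general fibre of $P\times\mathrm{id}$ lies in the image of $\Omega$. Thus, the model of Theorem 3.1 has the same degree as $P$, and it is constructed in polynomial time. ∎

We now return to the second option in the Introduction. Let $\Bbbk$ be $\mathbb Q$, $\mathbb R$ or $\mathbb C$. A *globally identifiable restriction over $\Bbbk$* is an irreducible subvariety of the rate space, defined over $\Bbbk$, that $c$ maps birationally onto the closure of the whole image of $c$. Equivalently, it is a rational formula over $\Bbbk$ that gives one point of the general parameter variety in terms of the coefficients of (2.1). No sign condition is imposed.

Locally identifiable specializations are constructed in [20]. Linear models also have globally identifiable reparametrizations if the form of the model may be changed [15]. Requiring both global identifiability and the original graph changes the situation.

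**Theorem 4.4.** *For each $\Bbbk\in\{\mathbb Q,\mathbb R,\mathbb C\}$, no algorithm decides whether a given one-port model has a globally identifiable restriction over $\Bbbk$.*

*Proof.* Let $t$ be one variable if $\Bbbk\ne\mathbb C$, and a pair of variables if $\Bbbk=\mathbb C$. It is undecidable whether a given $f\in\mathbb Z[t,\xi_1,\dots,\xi_n]$ has a zero $\xi\in\Bbbk(t)^n$. This is due to Denef [7] for formally real fields and to Kim and Roush [11] for $\mathbb C$. Apply Theorem 3.1 to the dominant map
$$P(t,w,\xi,z)=\big(t,\ w,\ z+fz^{14}+wf^{15}\big).$$
By (S2), the images of $c$ and $P\times\mathrm{id}$ have the same dimension. Recall that, in characteristic zero, a dominant map of irreducible varieties that is injective on a dense open set is birational.

Suppose that $f$ has a zero $\xi(t)$. Then $(t,w,v)\mapsto(t,w,\xi(t),v)$ is a rational section of $P$. Let $S_0$ be the closure of its image. By (S1), the set $S_0\times\mathbb C^k$ meets the image of $\Omega$. By (S2) and the equality of dimensions, the closure of its preimage is a globally identifiable restriction.

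Conversely, a globally identifiable restriction meets $\Omega$, because $\Omega$ is a dense open union of fibres. Its image under $(X,\Gamma)$ gives a rational section of $P\times\mathrm{id}$ over $\Bbbk$. Thus, there are $\xi$ and $z$ over $\Bbbk(t,w,v,\gamma)$ such that
$$z+f(t,\xi)z^{14}+wf(t,\xi)^{15}=v.$$
Lemma A.1 gives $f(t,\xi)=0$. Specializing $w,v,\gamma$ gives a zero of $f$ over $\Bbbk(t)$. ∎

## 5. Theoretical aspects of the construction

### 5.1 Algebraic reductions

**Lemma 5.1.** *Simulation is transitive.*

*Proof.* Let $\Psi_1$ simulate $\Phi$ through $(\Omega_1,X_1,\Gamma_1)$, and let $\Psi_2$ simulate $\Psi_1$ through $(\Omega_2,X_2,\Gamma_2)$. Put
$$\Omega=X_2^{-1}(\Omega_1),\qquad X=X_1\circ X_2,\qquad \Gamma=(\Gamma_1\circ X_2,\Gamma_2).$$
Then $(X,\Gamma)$ is an isomorphism onto an open set, and (S1)–(S3) follow by substitution. For (S4), choose $\gamma_1$ for $K$. The preimage of $K\times\{\gamma_1\}$ in $\Omega_1$ is compact and non-negative, and $\Psi_1$ is constant on it. Apply (S4) for $\Psi_2$ to this preimage. ∎

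Let $\Phi$ be a polynomial map in $\xi\in\mathbb C^n$, and let $w_1,\dots,w_k$ be new variables. We call polynomials $\gamma_1,\dots,\gamma_k$ *triangular* if
$$\gamma_i=g_iw_i+f_i,\qquad f_i\in\mathbb Q[\xi,w_1,\dots,w_{i-1}],\qquad g_i\in\{1,\gamma_1,\dots,\gamma_{i-1}\}.$$
We write $f\equiv\tilde f$ if $f-\tilde f$ is a Laurent polynomial in the $\gamma_i$.

**Lemma 5.2.** *Suppose that $\Psi$ consists of triangular polynomials $\gamma_1,\dots,\gamma_k$ and, for each component $\Phi_l$, one polynomial $\equiv g\Phi_l$ with some $g\in\{1,\gamma_1,\dots,\gamma_k\}$. Then $\Psi$, on any open set over $\mathbb Q$ containing $\Omega=\{\gamma_1\cdots\gamma_k\neq0\}$, simulates $\Phi$.*

*Proof.* The formulas $w_i=(\gamma_i-f_i)/g_i$ show that $(\xi,\gamma)$ maps $\Omega$ isomorphically onto $\mathbb C^n\times(\mathbb C^*)^k$. Properties (S1)–(S3) are immediate. For (S4), choose $\gamma_1,\gamma_2,\dots$ in turn, positive and so large that $w_1,w_2,\dots$ are positive on $K$. ∎

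**Proposition 5.3.** *The factorization map of Step 3 simulates $P$.*

*Proof.* By Lemma 5.1, we may treat each operation separately.

*Step 1.* Lemma 5.2 applies to (a) by (3.1), and to (c) with $\gamma=\Phi^-+z$.

In (b), the components (3.2), (3.3) are triangular when the new variables for each $m$ are ordered as $z_0,\dots,z_d,z_*,p_1,\dots,p_{d-1},p_0,q_m$. It suffices to show that $q_m\equiv m$, which we do by induction on the degree. From (3.2), we have $z_d=\sum_{k=0}^d\zeta_km_k$. The middle component of (3.3) therefore gives
$$\sum_{k=0}^{d-1}\zeta_k(p_k-m_k)\equiv0 .$$
For $1\le k<d$, we have $p_k\equiv q_{m_k}\equiv m_k$. Hence $p_0\equiv m$, and so $q_m\equiv m$.

*Step 2(a).* The components (3.4) are triangular and give $w_4\equiv-w_3\equiv w_2\equiv-w_1\equiv m$. The path sum $[\mathsf Y_l\to\mathsf T]$ is the sum of the $w_4$ over the occurrences in $\Phi_l$. Hence it is $\equiv\Phi_l$, and Lemma 5.2 applies.

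*Step 2(b).* As an undirected graph, the fixed edges form two disjoint trees. One contains $\mathsf S$, the inlets and the vertices $\mathsf C_j,\mathsf Y_l,\mathsf S_\tau,\mathsf I_\tau$. The other contains $\mathsf T$, the outlets and the vertices $\mathsf R_i,\mathsf O_\tau$.

Let $\Gamma$ be the new weights of these edges, and let $\Omega$ be the set where they are non-zero. There are Laurent monomials $g_{\mathsf V}$ in $\Gamma$ such that each formerly fixed edge $\mathsf U\to\mathsf V$ has weight $g_{\mathsf V}/g_{\mathsf U}$. Define $X$ by multiplying the weight of every other edge $\mathsf U\to\mathsf V$ by $g_{\mathsf U}/g_{\mathsf V}$. Then $(X,\Gamma)$ identifies $\Omega$ with the product of an affine space and a torus. Each new path sum $[\mathsf U\to\mathsf V]$ is $g_{\mathsf V}/g_{\mathsf U}$ times the old one evaluated at $X$. This gives (S1)–(S3), and (S4) holds with $\gamma=(1,\dots,1)$.

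*Step 3.* The entries of (3.5) that are not identically zero are of two kinds. The first kind consists of
$$(D_1)_{jj},\quad (D_2)_{jj},\quad E_{ij}(D_1)_{jj}+\Pi_{ij}(D_2)_{jj}\ \ (i>j,\ (i,j)\notin R),\quad S_{ij}+\sum_{j\le k<i}\Pi_{ik}S_{kj}\ \ (i\ge j).$$
These are triangular, and $F_1$ is invertible where they are non-zero. The second kind consists of $\Pi_{ij}(D_2)_{jj}$ for $(i,j)\in R$. Lemma 5.2 applies. ∎

### 5.2 Rigidity of the core and the combs

Let $M$ be a block tridiagonal $\nu\times\nu$ matrix whose subdiagonal blocks are $(F_1,\dots,F_L)\in U$. Put
$$Q_0=I,\qquad Q_p=F_p\cdots F_1,\qquad Q=\operatorname{diag}(Q_0,\dots,Q_L),\qquad \Theta=Q^{-1}MQ .$$
Then $\Theta$ is block tridiagonal with identity subdiagonal blocks. Its diagonal and superdiagonal blocks are unconstrained, and $(F,\Theta)$ are coordinates for $M$.

Let $\varepsilon_i$ be the coordinate vector of entrance $i$. For a scalar $\rho$, put
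$$H_i(s)=\rho\,e_o^\top(sI-M)^{-1}\varepsilon_i=\rho\,G_{11}\,e_o^\top(sI-\Theta)^{-1}Q^{-1}\varepsilon_i . \tag{5.1}$$
The second equality holds because triangularity gives $e_o^\top Q=G_{11}e_o^\top$. As $Q_0=I$ and $Q_L=G$, the functions $H_i$ depend only on $(G,\Theta,\rho)$. As $o$ is not an entrance, $H_i=O(s^{-2})$ at infinity.

We use the following condition.

- **(G1)** $\rho\ne0$, the superdiagonal blocks of $\Theta$ are invertible, and $(\Theta,e_o^\top)$ is observable.

**Lemma 5.4.** *Assume (G1). Then the triple $(M,(\varepsilon_i)_i,\rho e_o^\top)$ is minimal, and every $H_i$ is non-zero. Suppose that a block tridiagonal matrix $\tilde M$ and a scalar $\tilde\rho$ give the same functions $H_i$. Then the subdiagonal blocks of $\tilde M$ are invertible. If they form a point of $U$, then $(\tilde G,\tilde\Theta,\tilde\rho)=(G,\Theta,\rho)$.*

*Proof.* Let $\mathcal V_p$ be the coordinate space of layer $p$. Invertibility of the blocks next to the diagonal gives
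$$\sum_{j=0}^pM^j\mathcal V_0=\mathcal V_0\oplus\dots\oplus\mathcal V_p,\qquad \sum_{j=0}^{L-p}M^j\mathcal V_L=\mathcal V_p\oplus\dots\oplus\mathcal V_L . \tag{5.2}$$
Thus, the triple is controllable. It is observable by (G1), which also gives $H_i\ne0$.

Hence $\tilde M=TMT^{-1}$, where $T$ is the identity on $\mathcal V_0$ and $\mathcal V_L$. With $\tilde M$ in place of $M$, the left sides of (5.2) are still contained in the right sides. Therefore, $T$ preserves both right sides and their intersection $\mathcal V_p$. So $T$ is block diagonal, and the subdiagonal blocks $T_pF_pT_{p-1}^{-1}$ of $\tilde M$ are invertible.

If these blocks form a point of $U$, then $\tilde Q=TQ$. This gives $\tilde G=G$ and $\tilde\Theta=\Theta$, and (5.1) gives $\tilde\rho=\rho$. ∎

Next, we consider the combs. Let $Z\subset\mathbb C$ be a set of $\nu+2\sum_i\ell_i$ points. A *labelling* $\Lambda$ is a choice of distinct points $\alpha_{ik},\beta_{ik}\in Z$ for all $i$ and $1\le k\le\ell_i$. For fixed $i$, we call these the points of comb $i$. Let $\chi$ be the monic polynomial whose roots are the remaining $\nu$ points. Put
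$$d_{ik}=\prod_{j\le k}(s-\alpha_{ij}),\qquad d_i=d_{i\ell_i},\qquad t_{ik}=\frac1{(s-\beta_{ik})\,d_{ik}} .$$
Let $\mathcal W_i$ be the space of the functions
$$f=\sum_{k=1}^{\ell_i}\kappa_kt_{ik}+\frac{\varphi}{\chi d_i},\qquad \kappa_k\in\mathbb C,\quad \deg\varphi\le\nu-2, \tag{5.3}$$
and let $\mathcal W(\Lambda)=\sum_i\mathcal W_i$.

**Lemma 5.5.**

1. *Every element of $\mathcal W(\Lambda)$ has a unique expression as a sum over $i$ of expressions (5.3).*
2. *Let $H_i=\varphi_i/\chi$, where $\deg\varphi_i\le\nu-2$ and $\varphi_i(\alpha_{i\ell_i})\ne0$. Let $\tilde\Lambda$ be a labelling of $Z$. If $\mathcal W(\tilde\Lambda)$ contains every $t_{ik}$ and $\sum_iH_i/d_i$, then $\tilde\Lambda=\Lambda$.*

*Proof.* We first consider one comb of arbitrary length $\ell\ge1$ and omit $i$. In (5.3), the point $\beta_k$ is a pole of $f$ exactly when $\kappa_k\ne0$. A root of $\chi$ is a pole of $f$ exactly when it is a pole of $\varphi/\chi$. If $\varphi\ne0$, there are at least two such roots.

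*Claim A. If $f$ has at most two poles, then $f\in\mathbb Ct_1$.*

Suppose that $\varphi\ne0$. Then all the $\kappa_k$ vanish, and $\varphi/\chi$ is a constant divided by a quadratic. This makes $\alpha_1$ a third pole. Hence $\varphi=0$. If $f\ne0$, let $k$ be the largest index with $\kappa_k\ne0$. Both $\alpha_k$ and $\beta_k$ are poles, so $f=\kappa_kt_k$. This function has $k+1$ poles, and so $k=1$.

*Claim B. If $\ell\ge3\nu+6$ and $f$ has at most two poles at points of the comb, then $\varphi=0$ and $f\in\mathbb Ct_1$.*

Choose $j<k$ such that $\kappa_m=0$ for $m\ne j,k$. Suppose that $\varphi\ne0$. The functions
$$g_0=\varphi/\chi,\qquad g_1=g_0+\kappa_k\,d\,t_k,\qquad g_2=g_1+\kappa_j\,d\,t_j=d\,f$$
have a pole at a root of $\chi$, so they are non-zero. Their numerators have degrees at most
$$\nu-2,\qquad \nu+\ell-k,\qquad \nu+1+\ell-j.$$
Now $g_2$ vanishes at all but at most two of the $\alpha_m$. Also, $d\,t_k$ vanishes at $\alpha_m$ for $m>k$, and $d\,t_j$ does so for $m>j$. Thus, $g_0,g_1,g_2$ have at least $\ell-k-2$, $\ell-j-2$, $\ell-2$ zeros, respectively. We obtain in turn $\ell-k\le\nu$, $\ell-j\le2\nu+2$ and $\ell\le3\nu+5$, a contradiction. So $\varphi=0$, and Claim A applies.

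All the lengths satisfy $\ell_i\ge6\nu\ge3\nu+6$. In a sum $\sum f_i$ with $f_i\in\mathcal W_i$, only $f_i$ can have a pole at a point of comb $i$. If the sum is zero, there are no such poles. Then all the $\kappa_k$ vanish, and Claim B gives $\varphi=0$ for each comb. This proves (1).

For (2), a tilde marks the objects belonging to $\tilde\Lambda$.

*Matching the combs.* Expand $t_{i1}$ in $\sum_j\tilde{\mathcal W}_j$. By Claim B, the $j$-th summand is a multiple of $\tilde t_{j1}$. Hence $t_{i1}=\tilde t_{\pi(i)1}$ for a permutation $\pi$.

We show by induction on $k$ that $t_{ik}\in\tilde{\mathcal W}_{\pi(i)}$. Suppose that this holds for $k-1$, and let $j\ne\pi(i)$. Then none of $\alpha_{i1},\dots,\alpha_{i,k-1}$ is a point of comb $j$ of $\tilde\Lambda$. By Claim B, the $j$-th summand of $t_{ik}$ is a multiple of $\tilde t_{j1}=t_{\pi^{-1}(j)1}$. The poles of this function are not poles of $t_{ik}$, so the summand is zero.

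Thus, every point of comb $i$ is a pole of an element of $\tilde{\mathcal W}_{\pi(i)}$. Hence $2\ell_i\le2\ell_{\pi(i)}+\nu$, which gives $\pi(i)\ge i$ for all $i$. So $\pi$ is the identity.

*Matching the teeth.* Fix $i$ and omit it. Suppose that $\alpha_m=\tilde\alpha_m$ and $\beta_m=\tilde\beta_m$ for $m<k$, where $k\le\ell$. The expansion of $t_k$ involves no $\tilde t_m$ with $m<k$, because $\beta_m$ is not a pole of $t_k$. Multiply the expansion by $\prod_{m<k}(s-\alpha_m)$, and apply Claim A to the comb without its first $k-1$ pairs. This gives
$$\{\alpha_k,\beta_k\}=\{\tilde\alpha_k,\tilde\beta_k\}.$$

To determine the order of this pair, suppose that we have $f\in\tilde{\mathcal W}_i$ such that
$$f=O(s^{-k-2}),\qquad \alpha_k\text{ is a pole of }f,\qquad \beta_1,\dots,\beta_{k-1}\text{ are not poles of }f. \tag{5.4}$$
The expansion of $f$ does not involve $\tilde t_1,\dots,\tilde t_{k-1}$. Nor does it involve $\tilde t_k$, which has exact order $s^{-k-1}$, whereas all the later terms are $O(s^{-k-2})$. So $\tilde\beta_k$ is not a pole of $f$. Hence $\tilde\beta_k=\beta_k$ and $\tilde\alpha_k=\alpha_k$.

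For $k<\ell$, we take $f=t_{k+1}$. By induction, the labellings agree except possibly for the order of the last pair of each comb. In particular, $\tilde\chi=\chi$.

*The last pairs.* Write $\sum H_i/d_i=\sum f_i$ with $f_i\in\tilde{\mathcal W}_i$. The function $f_i$ involves no $\tilde t_{ik}$ with $k<\ell_i$. Therefore, $H_i/d_i-f_i$ has a numerator of degree at most $\nu$ over the denominator $\chi d_i\,(s-\beta_{i\ell_i})$. It has no pole at the points of comb $i$, so this numerator has at least $\ell_i>\nu$ roots and is zero. Thus, $H_i/d_i\in\tilde{\mathcal W}_i$. This function satisfies (5.4) with $k=\ell_i$, which completes the proof. ∎

### 5.3 Proof of the main theorem

**Proposition 5.6.** *The coefficient map of the model of Step 4 simulates the factorization map, and the model is minimal on the corresponding set $\Omega$.*

*Proof.* **Coordinates.** Consider the spine edges, the edges $\mathsf v_{ik}\to1$, and the edges given by the diagonals of $F_2,\dots,F_L$. As undirected edges, they form a spanning tree. We rescale the states along this tree, as in [17, 18].

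Call an $N\times N$ matrix $B$ *normalized* if it is supported on the edges and the diagonal, its tree entries equal 1, and its block from layer 0 to layer 1 is invertible. Such a matrix has the following entries:

- a core block $M$, with coordinates $(F,\Theta)$ as in Section 5.2;
- the entry $\rho$ on the edge $o\to1$ and the entries $\kappa_{ik}$ on the edges $\mathsf u_{ik}\to\mathsf v_{ik}$;
- the diagonal entries $\alpha_{ik}$ at $\mathsf u_{ik}$, $\beta_{ik}$ at $\mathsf v_{ik}$, and $\mu$ at compartment 1.

With $\gamma=(\Theta,\rho,\kappa,\alpha,\beta,\mu)$, the pair $(F,\gamma)$ identifies the normalized matrices with the product of $U$ and an affine space.

Let $\chi=\det(sI-\Theta)$. The matrix $B'$ is block triangular after reordering, with eigenvalues $\alpha_{ik}$, $\beta_{ik}$ and the roots of $\chi$. By the Schur complement formula,
$$\frac{\det(sI-B)}{\det(sI-B')}=s-\mu-h(s),\qquad h=\sum_{i,k}\kappa_{ik}t_{ik}+\sum_i\frac{H_i}{d_i}. \tag{5.5}$$
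Both determinants therefore depend only on $(G,\gamma)$.

Call $(G,\gamma)$ *good* if (G1) and the following conditions hold.

- **(G2)** The $N-1$ eigenvalues of $B'$ are distinct and non-zero, and all of them are poles of $h$.
- **(G3)** $h\notin\mathcal W(\tilde\Lambda)$ for every labelling $\tilde\Lambda$ of these eigenvalues other than $\Lambda=(\alpha,\beta)$.

Conditions (G1) and (G2) are Zariski open. Where they hold, pass to the finite cover on which the roots of $\chi$ are ordered. By Lemma 5.5(1), each $\mathcal W(\tilde\Lambda)$ has constant dimension there, so the failure of (G3) is a closed condition. Finite maps are closed, so goodness is Zariski open. It is invariant under the automorphisms of $\mathbb C$, and is therefore defined over $\mathbb Q$.

**Good $\gamma$ exist for every $G$.** Let $J$ and $J_0$ be real tridiagonal matrices of sizes $L+1$ and $b$ with ones next to the diagonal. Their eigenvalues are simple, and their eigenvectors have non-zero first coordinates. Take the first diagonal entry of $J$ so large that it is not an eigenvalue of $J$. The eigenvectors of $J$ then also have non-zero second coordinates.

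For small $\epsilon>0$, the matrix $\Theta=J\otimes I+\epsilon I\otimes J_0$ has simple eigenvalues, and none of its eigenvectors vanishes at $o$. Thus (G1) holds with $\rho=1$. We add a scalar matrix to make the eigenvalues non-zero.

By Lemma 5.4, each $H_i$ is non-zero, and each root of $\chi$ is a pole of some $H_i$. The polynomials $d_i$ involve disjoint sets of variables. Hence, for general $\alpha$ and $\beta$, the eigenvalues of $B'$ are distinct and non-zero, each root of $\chi$ is a pole of $\sum H_i/d_i$, and $H_i(\alpha_{i\ell_i})\ne0$.

Fix such $\alpha$ and $\beta$. The residues of $h$ at $\alpha_{ik}$ and $\beta_{ik}$ are non-constant affine functions of $\kappa$. By Lemma 5.5(2), each $\tilde\Lambda\ne\Lambda$ violates (G3) only on a proper affine subspace of the $\kappa$-space. So a general $\kappa$ gives a good pair.

**The set $\Omega$.** If the tree rates of $a$ are non-zero, there is a unique invertible diagonal $\Delta$ with $\Delta_{11}=1$ such that $B=\Delta^{-1}A(a)\Delta$ has tree entries 1. The entries of $\Delta$ are Laurent monomials in the tree rates. Let $\Omega$ be the set of these $a$ for which $B$ is normalized and $(G,\gamma)$ is good. Put $(X,\Gamma)=(F,\gamma)$.

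Conversely, let $B$ be normalized with $(G,\gamma)$ good, and let $\delta=(1,\delta')$ be the row of diagonal entries of a diagonal matrix $\Delta$. Then $\Delta B\Delta^{-1}$ has the form $A(a)$ exactly when $(\delta B)_j=0$ for all $j\ne1$. By (G2), this system has the unique solution
$$\delta'=-r\,(B')^{-1}, \tag{5.6}$$
where $r$ is the first row of $B$ without its first entry. Thus, $(X,\Gamma)$ is an isomorphism of $\Omega$ onto the open set where $(G,\gamma)$ is good and (5.6) has no zero entry.

By (G2) and (5.5), the reduced denominator of the transfer function has degree $N$. So the model is minimal on $\Omega$.

We shall also use the shift $B\mapsto B-\lambda I$. It preserves $F$ and changes $\gamma$ in a way that does not depend on $F$. It replaces $h(s)$ by $h(s+\lambda)$, so it preserves goodness unless $\lambda$ is an eigenvalue of $B'$. It changes (5.6) into
$$\delta'(\lambda)=r\,(\lambda I-B')^{-1}. \tag{5.7}$$

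**(S1).** Given $F\in U$, take a good $\gamma$. By (G2), the pair $(B',r)$ is observable, so no entry of (5.7) vanishes identically in $\lambda$. A general shift therefore lies in the image of $\Omega$.

**(S2).** Points of $\Omega$ with the same $(G,\gamma)$ have the same value of $c$ by (5.5). Conversely, let $a\in\Omega$, and let $\tilde a$ be any complex rate vector with $c(\tilde a)=c(a)$. Put $\tilde A=A(\tilde a)$.

Then $\tilde A'$ has the same distinct eigenvalues as $B'$, and the diagonal entries of $\tilde A$ on the combs define a labelling $\tilde\Lambda$. The Schur complement formula for $\tilde A$ gives $\tilde A_{11}=\mu$ and
$$h=\sum_{i,k}\tilde\kappa_{ik}\tilde t_{ik}+\sum_i\frac{\tilde H_i}{\tilde d_i}\in\mathcal W(\tilde\Lambda).$$
Here, $\tilde\kappa_{ik}$ is the product of the rates on the cycle through $\mathsf v_{ik}$. The function $\tilde H_i$ is the core transfer function from entrance $i$ to $o$, multiplied by the rates of spine $i$ and of the edge $o\to1$.

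By (G3), we have $\tilde\Lambda=\Lambda$. By Lemma 5.5(1), we have $\tilde\kappa=\kappa$ and $\tilde H_i=H_i$. All these quantities are non-zero, so all the spine and tooth rates of $\tilde a$ are non-zero. We can therefore rescale the states so that the entries on the spines and on the edges $\mathsf v_{ik}\to1$ equal 1.

By Lemma 5.4, the subdiagonal blocks of the resulting core are invertible. They are triangular, so the remaining tree entries are non-zero. Rescaling layers $1,\dots,L-1$ completes the normalization and does not change the $\tilde H_i$. Lemma 5.4 now gives $(\tilde G,\tilde\gamma)=(G,\gamma)$. In particular, $\tilde a\in\Omega$.

**(S3).** If $a\in\Omega$ is non-negative, the diagonal of $\Delta$ is positive. Hence $F\ge0$.

**(S4).** Let $K\subset U$ be compact and non-negative, with $G$ constant on $K$. Each $Q_p$ is non-negative and lower triangular with positive diagonal.

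There is a row vector $\eta$ with $\eta Q_p^{-1}>0$ for all $p$ and all $F\in K$. Indeed, the equation $yQ_p=\eta$ reads
$$y_j(Q_p)_{jj}=\eta_j-\sum_{i>j}y_i(Q_p)_{ij},$$
so it suffices to choose $\eta_b,\eta_{b-1},\dots,\eta_1$ in turn, each sufficiently large.

Set every diagonal and superdiagonal block of $\Theta$ equal to $\mathbf 1\eta$, where $\mathbf 1$ is the column of ones. The corresponding blocks of $M$ have the form $(Q_p\mathbf 1)(\eta Q_{p'}^{-1})$ and are positive on $K$. Take $\rho,\kappa>0$ and real $\alpha,\beta,\mu$. These strict inequalities survive a small real change of $\gamma$, uniformly on $K$. Since good $\gamma$ form a non-empty Zariski open set, we may assume that $(G,\gamma)$ is good.

For $F\in K$, all the off-diagonal entries of $B$ are now non-negative. Every compartment has a path of positive entries to compartment 1. In a comb, the path goes through a tooth. In the core, it goes back to the first compartment of layer 0, then to $o$, and then to 1.

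Hence, for large real $\lambda$, the row (5.7) is positive and is $O(1/\lambda)$, uniformly on $K$. Let $\Delta=\operatorname{diag}(1,\delta'(\lambda))$. Then $\Delta(B-\lambda I)\Delta^{-1}=A(a)$ for some $a\in\Omega$. All the edge rates of $a$ are non-negative, and they are positive if the variable entries of $F$ are positive. Finally,
$$a_{01}=-\big(\delta(B-\lambda I)\big)_1=\lambda-\mu+O(1/\lambda)>0 .$$
The shifted $\gamma$ is the same for all $F\in K$, which proves (S4). ∎

*Proof of Theorem 3.1.* Propositions 5.3 and 5.6 and Lemma 5.1 give the simulation. Its set $\Omega$ is contained in that of Proposition 5.6, which gives minimality. For bounded degree, Step 1(a) uses a bounded number of operations per monomial. With unary coefficients, each remaining step takes time polynomial in the size of its input. ∎

## 6. Conclusion

We have shown that strongly connected linear compartment models with one input, one output and one leak simulate every polynomial map over $\mathbb Q$. Complex fibres are reproduced up to the removal of a closed subset, and compact non-negative fibres are reproduced exactly. This classifies the compact non-negative parameter varieties up to homeomorphism, as well as the closed manifolds that persist inside the positive orthant.

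It follows that a method for extracting all the feasible parameters of every such model must be able to handle arbitrary polynomial systems. This supports the use of general algebraic methods, as in [13]. The alternative of selecting one feasible parameter by a rational formula is not always available, and its availability cannot be decided by an algorithm.

The constructed models are large, and their cores have vertices of high degree. Our results do not exclude simpler geometry for small models, planar graphs or graphs of bounded degree. Identifying the conditions on a graph that enforce it remains open.

## Appendix A. An equation over a rational function field

**Lemma A.1.** *Let $\mathbb K$ be a field of characteristic zero, and let $v\in\mathbb K$ be non-zero. If $f,z\in\mathbb K(w)$ satisfy $z+fz^{14}+wf^{15}=v$, then $f=0$.*

*Proof.* We may assume that $\mathbb K$ is algebraically closed. Let $\deg$ denote the degree of a rational function as a map of $\mathbb P^1$. We use the Mason–Stothers theorem [14]: if $A+B=C$ are non-zero rational functions and $A/B$ is non-constant, then $\deg(A/B)\le|S|-2$, where $S\subset\mathbb P^1$ is the set of zeros and poles of $A$, $B$ and $C$.

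Suppose that $f\ne0$, and put
$$A=z^{14},\qquad B=wf^{14},\qquad C=(v-z)/f .$$
Then $A+B=C$. Comparing orders at $w=0$ shows that $z\ne0$, that $z\ne v$, and that $A/B$ is non-constant.

Let $H=\max(\deg z,\deg f)$. The equation implies $H\ge1$. We have $|S|\le5H+2$, so $\deg(A/B)=\deg(C/B)\le5H$. From $(z/f)^{14}=wA/B$ and $f^{15}=(v-z)B/(wC)$, we obtain
$$14\deg(z/f)\le6H,\qquad 15\deg f\le7H .$$
Hence $H\le\deg(z/f)+\deg f\le\frac{13}{14}H$, a contradiction. ∎

## References

1. J. A. Baaijens and J. Draisma, On the existence of identifiable reparametrizations for linear compartment models, *SIAM J. Appl. Math.* 76 (2016), 1577–1605.
2. H. Bass, E. H. Connell and D. Wright, The Jacobian conjecture: reduction of degree and formal expansion of the inverse, *Bull. Amer. Math. Soc.* 7 (1982), 287–330.
3. R. Bellman and K. J. Åström, On structural identifiability, *Math. Biosci.* 7 (1970), 329–339.
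4. C. Bortner, E. Gross, N. Meshkat, A. Shiu and S. Sullivant, Identifiability of linear compartmental tree models and a general formula for input-output equations, *Adv. Appl. Math.* 146 (2023), 102490.
5. C. Cobelli, A. Lepschy and G. Romanin Jacur, Identifiability results on some constrained compartmental systems, *Math. Biosci.* 47 (1979), 173–195.
6. P. Dagum and M. Luby, Approximating the permanent of graphs with large factors, *Theoret. Comput. Sci.* 102 (1992), 283–305.
7. J. Denef, The Diophantine problem for polynomial rings and fields of rational functions, *Trans. Amer. Math. Soc.* 242 (1978), 391–399.
8. J. Dörfler, B. van der Zander, M. Bläser and M. Liśkiewicz, On the complexity of identification in linear structural causal models, arXiv:2407.12528 (2024).
9. E. Gross, N. Meshkat and A. Shiu, Identifiability of linear compartmental models: the singular locus, *Adv. Appl. Math.* 133 (2022).
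10. M. Kapovich and J. J. Millson, Universality theorems for configuration spaces of planar linkages, *Topology* 41 (2002), 1051–1107.
11. K. H. Kim and F. W. Roush, Diophantine undecidability of $\mathbb C(t_1,t_2)$, *J. Algebra* 150 (1992), 35–44.
12. Z. Liu, The complexity of minimal positive realization, arXiv:2610.27962 (2026).
13. M. Komatsu and T. Yaguchi, Method for estimating hidden structures determined by unidentifiable state-space models and time-series data based on the Gröbner basis, arXiv:2012.11906 (2020).
14. R. C. Mason, *Diophantine Equations over Function Fields*, Cambridge University Press, 1984.
15. N. Meshkat, A. Ovchinnikov and T. Scanlon, Algorithm to find new identifiable reparametrizations of parametric rational ODE models, *IEEE Trans. Automat. Control* (2025).
16. N. Meshkat and A. Shiu, Structural identifiability of compartmental models: recent progress and future directions, arXiv:2507.04496 (2025).
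17. N. Meshkat and S. Sullivant, Identifiable reparametrizations of linear compartment models, *J. Symbolic Comput.* 63 (2014), 46–67.
18. N. Meshkat, S. Sullivant and M. Eisenberg, Identifiability results for several classes of linear compartment models, *Bull. Math. Biol.* 77 (2015), 1620–1651.
19. N. E. Mnëv, The universality theorems on the classification problem of configuration varieties and convex polytopes varieties, *Lecture Notes in Math.* 1346, Springer, 1988, 527–543.
20. A. Ovchinnikov, A. Pillay, G. Pogudin and T. Scanlon, Identifiable specializations for ODE models, arXiv:2308.16273 (2023).
21. Y. Shitov, A universality theorem for nonnegative matrix factorizations, arXiv:1606.09068 (2016).
22. E. D. Sontag, *Mathematical Control Theory*, 2nd ed., Springer, 1998.
23. R. Vakil, Murphy's law in algebraic geometry: badly-behaved deformation spaces, *Invent. Math.* 164 (2006), 569–590.
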